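# Sensitivity of robust convex quadratically constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust programs are commonly expected to be less sensitive to their data than the nominal programs they replace. We show that for the factorized uncertainty sets of Goldfarb and Iyengar this can fail in two ways.

First, consider a strictly feasible program with a strongly convex objective, positive uncertainty radii and a nonzero solution, in which $k$ functions have uncertain loadings on two or more factors. A data perturbation of size $\varepsilon$ moves the solution by $O(\varepsilon^{2^k/(2^{k+1}-1)})$, and this exponent is attained. The nominal exponent is $1$, and general perturbation theory gives only $1/2$.

Second, consider a market of $n$ independently drawn assets with positive loadings on one factor, an attainable return target, and bounded estimation errors with a bounded density. The robust portfolios computed from two independent estimates become disjoint as $n\to\infty$, however small the errors are. Under a nondegeneracy condition, the Markowitz portfolios differ by at most a constant times the error size. For a one-factor model with uniform loadings and Gaussian errors, we find the threshold at which stability is lost.

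## 1. Problem formulation

A robust convex quadratic constraint [1] requires $x^TQx+2q^Tx+\gamma\le0$ for every $(Q,q,\gamma)$ in an uncertainty set. In the factorized sets of Goldfarb and Iyengar [6], $Q$ is built from an uncertain factor covariance and an uncertain $m\times n$ loading matrix. Column $j$ of the loading matrix lies within distance $\rho_j$ of its nominal value, and $q$ lies in an ellipsoid.

Choose factor coordinates in which this distance is Euclidean. The proof of Lemma 4 in [6] shows that the worst case of $x^TQx$ is $\varphi(Vx,\rho^T|x|)$, where

$$\varphi(a,r)=\max_{\|z\|\le1}\,(a+rz)^TH(a+rz).\tag{1}$$

Here $V$ is the nominal loading matrix and $H\succeq0$ is the worst-case factor covariance. We therefore study

$$\text{minimize } g_0(x,\theta)\quad\text{subject to}\quad g_i(x,\theta)\le0,\ \ i=1,\dots,p,\quad x\in X,\tag{2}$$

where $X\subset\mathbf R^n$ is a fixed polyhedron and

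$$g_i=\varphi_i(V_ix,\rho_i^T|x|)+h_i(x),\qquad h_i(x)=x^TP_ix+2q_i^Tx+\gamma_i+2\delta_i\|S_i^{-1/2}x\|.$$

The function $\varphi_i$ is given by (1) with an $m_i\times m_i$ matrix $H_i$. The vector $\theta$ collects all the data, which are required to satisfy

$$H_i,P_i\succeq0,\qquad P_0,S_i\succ0,\qquad \delta_i\ge0,\qquad \rho_i>0\text{ componentwise}.$$

A convex quadratic without uncertainty is the case $m_i=1$, $H_i=0$, $\delta_i=0$. Thus (2) includes nominal constraints and constraints with discrete uncertainty sets.

A stated purpose of these models is to make the decision less sensitive to fluctuations in the data [6, Sections 3.1 and 4]. But an uncertainty set is centered at an estimate, and it moves when the estimate does. We ask how far the robust solution moves with it.

A portfolio of two assets shows that the answer is not the expected one. Let $x=(\frac12+y,\frac12-y)$, let the residual covariance be $\operatorname{diag}(1,2)$, and take

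$$H=I,\qquad \rho=(\tfrac12,\tfrac12),\qquad V=\begin{bmatrix}1/2&-1/2\\ \varepsilon&\varepsilon\end{bmatrix}.$$

Up to terms independent of $y$, the nominal variance is $4y^2-y$, so its minimizer does not depend on $\varepsilon$. For $|y|\le\frac12$ the worst-case variance is $4y^2-y+\sqrt{y^2+\varepsilon^2}$, again up to such terms. Its minimizer solves $8y=1-y/\sqrt{y^2+\varepsilon^2}$. Hence $y\sim(\varepsilon/4)^{2/3}$ as $\varepsilon\downarrow0$.

For nominal programs, strong convexity and strict feasibility give an $O(\varepsilon)$ bound at each instance (Robinson [15]). For conic and semi-infinite programs, the general bound is $O(\varepsilon^{1/2})$, and Lipschitz bounds need further conditions on the multipliers [3]. El Ghaoui, Oustry and Lebret [5] proved Hölder stability of this kind for robust semidefinite programs. The related square-root lasso is Lipschitz stable under regularity conditions [2].

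In high dimension, Lu [11] observed that the portfolios of [7] are poorly diversified, and proposed a joint ellipsoidal set instead. Xu, Caramanis and Mannor [17] showed that sparsity conflicts with worst-case algorithmic stability. For the fragility of nominal portfolios see [13, 14]. We know of no earlier determination of the exponent for (2), or of the turnover of robust portfolios in large markets.

In Section 2 we determine the exponent, with no assumption on the multipliers. In Section 3 we compare robust and Markowitz portfolios in large random markets. Section 4 discusses the scope of the results.

## 2. Sensitivity in a fixed dimension

In this section $c$ and $C$ denote positive constants that may change from line to line.

### 2.1. A saddle form and an error bound

Let $\Lambda=\lambda_{\max}(H)$ and $B=\Lambda I-H$. Define

$$\psi(a,r,z)=(a+rz)^TH(a+rz)+\Lambda r^2(1-\|z\|^2)=a^THa+2r\,a^THz+r^2(\Lambda-z^TBz).$$

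For $\|z\|\le1$ the first expression is convex in $(a,r)$. The second is concave in $z$. This is the usual eigenvalue shift for trust-region problems (see [8]).

**Lemma 1.** *We have $\varphi(a,r)=\max_{\|z\|\le1}\psi(a,r,z)$. Fix $a$, $r>0$ and a maximizer $\bar z$. There is a matrix $M\succeq0$ such that, for $\|z\|\le1$:*

1. *$\varphi(a,r)-\psi(a,r,z)\ge(z-\bar z)^TM(z-\bar z)$, and $z$ is a maximizer if and only if $M(z-\bar z)=0$;*
2. *$\partial_r\psi(a,r,z)=\partial_r\psi(a,r,\bar z)+O(\|M(z-\bar z)\|)$.*

*Moreover, every subgradient of $\varphi$ at $(a,r)$ equals $\nabla_{a,r}\psi(a,r,z)$ for some maximizer $z$.*

*Proof.* Since $B$ is singular, $\psi$ is affine in $z$ along some direction. It therefore attains its maximum on the unit sphere. So does the convex function in (1), and the two functions agree there.

Optimality of $\bar z$ gives $\nabla_z\psi(a,r,\bar z)=2\tau\bar z$, with $\tau\ge0$ and $\tau(1-\|\bar z\|^2)=0$. Put $M=r^2B+\tau I$. Then $rHa=M\bar z$ and

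$$\varphi(a,r)-\psi(a,r,z)=(z-\bar z)^TM(z-\bar z)+\tau(1-\|z\|^2).$$

Considering $\tau=0$ and $\tau>0$ separately gives the first claim. The second follows from

$$\partial_r\psi(a,r,z)-\partial_r\psi(a,r,\bar z)=\tfrac2r\,\bar z^TM(z-\bar z)-2r(z+\bar z)^TB(z-\bar z)$$

and $r^2\|B(z-\bar z)\|\le\|M(z-\bar z)\|$.

By Danskin's theorem, $\partial\varphi$ is the convex hull of the gradients at the maximizers. The maximizers form a convex set, on which $\partial_r\psi$ is constant and $\nabla_a\psi=2H(a+rz)$ is affine. Hence these gradients already form a convex set. □

The next lemma is a facial reduction error bound of the type proved in [10, 12]. We include a proof because the exact count matters. We use Hoffman's bound [9]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities.

**Lemma 2.** *Let $\mathcal K$ be the set of vectors in which $k$ given disjoint blocks of coordinates lie in second-order cones. Let $\mathcal P$ be a polyhedron that meets $\mathcal K$. On each bounded subset of $\mathcal K$,*

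$$\operatorname{dist}(\omega,\mathcal P\cap\mathcal K)\le C\operatorname{dist}(\omega,\mathcal P)^{2^{-k}}.$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $\omega'$ be the projection of $\omega$ on $\mathcal P$, and let $\eta=\|\omega-\omega'\|$.

Suppose that $\mathcal K$ contains a ball of radius $b>0$ about some $\omega^\circ\in\mathcal P$. Then $(b\omega'+\eta\omega^\circ)/(b+\eta)$ lies in $\mathcal P\cap\mathcal K$ and is within $C\eta$ of $\omega$.

Otherwise, separation gives a nonzero $y$ in the dual cone of $\mathcal K$ that is nonpositive on $\mathcal P$. Choose a block, say the first, with $y_1\ne0$. Then $0\le y_1^T\omega_1\le y^T\omega\le C\eta$. The face $\mathcal F$ of the first cone orthogonal to $y_1$ is the origin or a ray, and $\operatorname{dist}(\omega_1,\mathcal F)\le C\sqrt\eta$.

The polyhedron $\mathcal P'=\mathcal P\cap\{\omega_1\in\mathcal F\}$ contains $\mathcal P\cap\mathcal K$, and Hoffman's bound gives $\operatorname{dist}(\omega,\mathcal P')\le C\sqrt\eta$. Apply the induction hypothesis to $\mathcal P'$ and the other $k-1$ cones. □

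### 2.2. The exact exponent

**Theorem 1.** *Suppose that at $\bar\theta$ some point of $X$ satisfies $g_i<0$ for all $i\ge1$, and that the solution $\bar x$ of (2) is nonzero. Let $k$ be the number of indices $i\in\{0,\dots,p\}$ with $m_i\ge2$. Then, for $\theta$ near $\bar\theta$, the solution satisfies*

$$\|x(\theta)-\bar x\|\le C\,\|\theta-\bar\theta\|^{\,2^k/(2^{k+1}-1)}.\tag{3}$$

*For every $k\ge1$, this order is attained by an instance with two factors in each uncertain constraint, in which only one nominal loading matrix is perturbed.*

For $k=0,1,2,3,\dots$ the exponents are $1,\frac23,\frac47,\frac8{15},\dots$. They do not depend on $n$ or on the number of nominal constraints. The reformulation in [6] uses a cone for every factor, but factors beyond the second cost nothing here.

*Proof.* Write $x=x(\theta)$, $\varepsilon=\|\theta-\bar\theta\|$ and $\Delta=\|x-\bar x\|$. Strong convexity and strict feasibility imply that $x\to\bar x$ as $\varepsilon\to0$, and that Lagrange multipliers exist and stay bounded. Constraints inactive at $\bar x$ have zero multipliers for small $\varepsilon$, so we omit them. After subtracting a constant from $g_0$, we have $g_i(\bar x,\bar\theta)=0$ for every remaining $i$.

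*Step 1: multipliers.* For $\|z\|\le1$ and $s\in[-1,1]^n$, let

$$L_i(x,z,s,\theta)=h_i(x)+\psi_i\big(V_ix,(\rho_i\circ s)^Tx,z\big),$$

where $\circ$ is the componentwise product. This function is convex in $x$. Since $\varphi_i$ is nondecreasing in $|r|$, we have $L_i\le g_i$. By Lemma 1 and the chain rule, every subgradient of $g_i$ at $x\ne0$ equals $\nabla_xL_i$ for a pair $(z,s)$ with $L_i=g_i$ and $s\in\partial\|x\|_1$.

Let $\Omega$ be the set of vectors $\omega=(\lambda_i,\lambda_iz_i,\lambda_is_i)_i$ with

$$\lambda_0=1,\qquad\lambda_i\ge0,\qquad\|z_i\|\le1,\qquad s_i\in\partial\|\bar x\|_1.$$

It is described by linear constraints and $k$ second-order cones, because the condition on $z_i$ is polyhedral when $m_i=1$. Put

$$\mathcal L(x,\omega,\theta)=\sum_i\lambda_iL_i(x,z_i,s_i,\theta).$$

For $x\in X$ near $\bar x$, polyhedrality gives $\partial\|x\|_1\subset\partial\|\bar x\|_1$ and $N_X(x)\subset N_X(\bar x)$, where $N_X$ is the normal cone. The optimality conditions at $\theta$ thus give a uniformly bounded $\omega\in\Omega$ with

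$$\mathcal L(x,\omega,\theta)=g_0(x,\theta),\qquad-\nabla_x\mathcal L(x,\omega,\theta)\in N_X(x)\subset N_X(\bar x).\tag{4}$$

Define

$$\beta=-\mathcal L(\bar x,\omega,\bar\theta)\ge0,\qquad R=\Delta+\varepsilon+\sqrt\beta.$$

*Step 2: a nearby multiplier for $\bar\theta$.* Apply Lemma 1 to each $\varphi_i$ at $(V_i\bar x,\rho_i^T|\bar x|)$, with the data $\bar\theta$. Define the linear map

$$E\omega=\big(\lambda_iM_i(z_i-\bar z_i)\big)_i.$$

The first claim of Lemma 1 gives $\|E\omega\|^2\le C\beta$. At $(\bar x,\bar\theta)$ we have

$$\nabla_xL_i=\nabla h_i+V_i^T\nabla_a\psi_i+(\partial_r\psi_i)\,\rho_i\circ s_i,$$

and $\nabla_a\psi_i$ is affine in $z_i$. By the second claim, there is a fixed linear map $A$ such that, throughout $\Omega$,

$$\nabla_x\mathcal L(\bar x,\omega,\bar\theta)=A\omega+O(\|E\omega\|).\tag{5}$$

Let

$$\bar\Omega=\{\bar\omega\in\Omega:\ E\bar\omega=0,\ -A\bar\omega\in N_X(\bar x)\}.$$

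This set is nonempty, by (4) at $\theta=\bar\theta$. For each $\bar\omega\in\bar\Omega$, the function $\mathcal L(\cdot,\bar\omega,\bar\theta)$ is minimized over $X$ at $\bar x$, with value $0$.

By (4) and (5), $\omega$ violates the linear conditions defining $\bar\Omega$ by at most $CR$. Hoffman's bound and Lemma 2 therefore give $\bar\omega\in\bar\Omega$ with

$$\|\omega-\bar\omega\|\le CR^{2^{-k}}.\tag{6}$$

*Step 3: comparison.* Put $e(u,\omega)=\mathcal L(u,\omega,\theta)-\mathcal L(u,\omega,\bar\theta)$. For $u$ near $\bar x$, each difference $L_i(u,z,s,\theta)-L_i(u,z,s,\bar\theta)$ is bounded by $C\varepsilon$ and is $C\varepsilon$-Lipschitz in $(u,z,s)$. Also,

$$\lambda\|z-z'\|\le\|\lambda z-\lambda'z'\|+|\lambda-\lambda'|\,\|z'\|,$$

and likewise for $s$. Hence $e$ is $C\varepsilon$-Lipschitz in $(u,\omega)$ for bounded $\omega$.

Feasibility of $x$ and (4) give

$$\mathcal L(x,\bar\omega,\theta)\le g_0(x,\theta)=\mathcal L(x,\omega,\theta)\le\mathcal L(\bar x,\omega,\theta).$$

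By strong convexity, the left side is at least $c\Delta^2+e(x,\bar\omega)$. The right side equals $-\beta+e(\bar x,\omega)$. Therefore

$$c\Delta^2+\beta\le C\varepsilon\big(\Delta+\|\omega-\bar\omega\|\big).$$

Since $R$ is bounded and $\varepsilon,\Delta\le R$, (6) yields $R^2\le C\varepsilon R^{2^{-k}}$. This proves (3).

*Step 4: sharpness.* We adapt the chains of cones that attain the error bounds in [12]. Let $X$ be the standard simplex in $\mathbf R^{2k+1}$, with affine coordinates $(y,t)\in\mathbf R^k\times\mathbf R^k$ that vanish at its center. On $X$, every affine function of $(y,t)$ is a linear function of $x$.

For $i=1,\dots,k$, take $H_i=I$, $\rho_i=\frac12\mathbf 1$ and $V_ix=a_i:=(y_i,y_{i+1})$, where $y_{k+1}:=\varepsilon$ is the perturbed datum. Then $\varphi_i=(\|a_i\|+\frac12)^2$ on $X$. Consider

$$\text{minimize }\|y\|^2+\|t\|^2+\sum_{i=1}^k(t_i-y_i)\quad\text{subject to}\quad\|a_i\|^2+\|a_i\|\le t_i,\ \ i=1,\dots,k.$$

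Adding $(\mathbf 1^Tx-1)^2$ to the objective makes this an instance of (2). At $\varepsilon=0$ it is strictly feasible. Its solution there is $(y,t)=0$, since $t_i\ge\|a_i\|\ge y_i$.

For small $\varepsilon>0$, define $u$ by $u^{2-2^{-k}}=\varepsilon$. Take $y_i=u^{2-2^{1-i}}$ and make all constraints tight. Then

$$\|a_i\|-y_i\le \frac{y_{i+1}^2}{2y_i}=\frac{u^2}2,$$

so the optimal value is at most $v:=Cu^2$.

The optimal point therefore satisfies $\|a_i\|\le y_i+v$, and so $y_{i+1}^2\le v^2+2v|y_i|$. With $\eta_i=1+|y_i|/v$, this gives $\eta_{i+1}\le3\sqrt{\eta_i}$. Iterating,

$$9\,\eta_1^{2^{-k}}\ge\eta_{k+1}\ge\varepsilon/v=c\,u^{-2^{-k}}.$$

Hence $\eta_1\ge c/u$, and $|y_1|\ge cu=c\,\varepsilon^{2^k/(2^{k+1}-1)}$ for small $\varepsilon$. □

### 2.3. Uniform bounds

*Remark 1.* The constant in (3) depends on $\bar\theta$. No exponent above $\frac12$ holds locally uniformly, even with one factor. Take the two assets of Section 1, now with residual covariance $I$, $H=1$ and $Vx=uy+\varepsilon$, where $0<u\le1$. Up to a constant, the objective is

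$$(uy+\varepsilon)^2+|uy+\varepsilon|+2y^2.$$

For $0\le\varepsilon\le u^2/4$ its minimizer is $y=-\varepsilon/u$. Thus a perturbation of size $u^2/4$ moves $y$ by $u/4$.

Nevertheless, the uniform exponent $\frac12$ follows from a stronger estimate, which holds for arbitrary bounded uncertainty sets. The proof uses joint convexification, as in the differentiability theorem of Ross and Witt Nyström [16].

**Lemma 3.** *Let $X$ be compact and convex. For $t\in[0,1]$, let each $g_i(\cdot,t)$ be a supremum of convex quadratics whose coefficients are uniformly bounded in $C^2[0,1]$. Suppose that the Hessians of the quadratics defining $g_0$ are at least $4cI$. Suppose also that some point of $X$ satisfies $g_i\le-c$ for all $i\ge1$ and all $t$. Then the solution $x(t)$ is absolutely continuous and*

$$\int_0^1\|x'(t)\|^2\,dt\le C,$$

*where $C$ depends only on $X$, $c$ and the $C^2$ bound.*

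*Proof.* The sum of the multipliers is uniformly bounded. Hence, for a fixed large $K$, $x(t)$ is the unique minimizer over $X$ of $f=g_0+K\max(0,g_1,\dots,g_p)$. In particular, $x(t)$ is continuous.

The function $f$ is a supremum of functions with bounded second derivatives in $(x,t)$ and with Hessians in $x$ at least $4cI$. So $f+Ct^2-c\|x\|^2$ is jointly convex for large $C$. Let $w(t)=\min_Xf(\cdot,t)+Ct^2$. Midpoint convexity gives

$$\tfrac c2\|x(t+h)-x(t-h)\|^2\le w(t+h)-2w(t)+w(t-h).$$

Since $w$ is Lipschitz, the integral of the right side over $[h,1-h]$ telescopes to $O(h^2)$. The difference quotient characterization of the Sobolev space $H^1(0,1)$ completes the proof. □

By the Cauchy–Schwarz inequality, Lemma 3 implies $\|x(t)-x(s)\|\le C|t-s|^{1/2}$. Remark 1 shows that the power $2$ in the integral cannot be increased.

## 3. Application to portfolio selection in large markets

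Lemma 3 says that in a fixed dimension, large sensitivity is rare along any smooth path of data. We now show that in a large market it is typical.

### 3.1. The market and two stable portfolios

Asset $i$ has true mean return $\bar\mu_i$, true loadings $\bar v_i\in\mathbf R^m$ and residual variance $d_i\ge d_{\min}>0$. These triples are bounded, independent and identically distributed. Two estimates are available:

$$(\mu_i,v_i)=(\bar\mu_i,\bar v_i)+\sigma\xi_i,\qquad(\mu_i',v_i')=(\bar\mu_i,\bar v_i)+\sigma\xi_i'.$$

The errors are independent of one another and of the true parameters. They have mean zero and a common bounded density on the unit ball.

Fix $H\succ0$, $\rho>0$ and $\gamma\ge0$. We give the loadings and the mean of asset $i$ the radii $\rho\sqrt{d_i}$ and $\gamma\sqrt{d_i}$, following the scaling of the regression confidence regions in [7]. With $D=\operatorname{diag}(d_i)$, the robust problem (43) of [6] is

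$$\text{minimize }\varphi\big(Vx,\rho N(x)\big)+x^TDx\quad\text{subject to}\quad\mu^Tx-\gamma N(x)\ge\alpha,\ \ \mathbf 1^Tx=1,\tag{7}$$

where $N(x)=\sum_i\sqrt{d_i}\,|x_i|$. We make three assumptions.

- **(A1)** The first coordinate of $\bar v_i$ is at least $b_0$, and $0<\sigma<b_0$.
- **(A2)** The target is attainable by equal weights: $\alpha<\mathbf E\bar\mu_1-\gamma\sqrt{\mathbf Ed_1}$.
- **(A3)** The matrix $\Gamma_0=\mathbf E[\bar u\bar u^T/d_1]$ is nonsingular, where $\bar u=(1,\bar\mu_1,\bar v_1)$.

By (A2), problem (7) is almost surely feasible for large $n$.

We compare (7) with two other problems. The *Markowitz problem* is (7) with $\rho=\gamma=0$. The *pooled problem* is (7) with $N(x)=\sqrt{n\,x^TDx}$. The latter is a variant of Lu's model [11]. It allows all perturbations $W_i$ of the loadings and $\zeta_i$ of the means with

$$\sum_i\|W_i\|^2/d_i\le n\rho^2,\qquad\sum_i\zeta_i^2/d_i\le n\gamma^2,$$

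so its uncertainty set contains the factorized one. In each problem, $x$ and $x'$ denote the solutions for the two estimates.

**Lemma 4.** *Assume (A2) and (A3). For both the Markowitz and the pooled problem, almost surely*

$$\limsup_{n\to\infty}\|x-x'\|_1\le C\sigma,$$

*where $C$ does not depend on $\sigma$.*

*Proof.* Let $u_i=(1,\mu_i,v_i)$ and $\Gamma_n=\frac1n\sum_iu_iu_i^T/d_i$. Since the errors are centered, $\Gamma_n\to\Gamma\succeq\Gamma_0$.

Both problems depend on $x$ only through $z=\sum_ix_iu_i=(1,e,a)$ and $x^TDx$. For fixed $z$, decreasing $x^TDx$ preserves feasibility and improves the objective. Therefore

$$x_i=\frac{u_i^T\Gamma_n^{-1}z}{nd_i},\qquad n\,x^TDx=z^T\Gamma_n^{-1}z.\tag{8}$$

Write $\|z\|_*^2=z^T\Gamma^{-1}z$. In the Markowitz problem, $z$ minimizes $n\,a^THa+z^T\Gamma_n^{-1}z$ subject to $e\ge\alpha$. It thus converges to the minimizer $z^*$ of $\|z\|_*$ subject to $a=0$ and $e\ge\alpha$. Comparison with $(1,\alpha,0)$ bounds $\|z^*\|_*$ independently of $\sigma$.

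In the pooled problem, the objective and constraint converge locally uniformly to those of

$$\text{minimize }\varphi(a,\rho\|z\|_*)\quad\text{subject to}\quad e-\gamma\|z\|_*\ge\alpha.$$

On the hyperplane of vectors $(1,e,a)$, this objective is coercive. It is also strictly convex there, because $\|z\|_*$ is strictly convex and $\varphi$ is strictly increasing in $r\ge0$. By the Cauchy–Schwarz inequality, $\|\mathbf Eu_1\|_*^2\le\mathbf Ed_1$, so $\mathbf Eu_1$ is strictly feasible. Hence $z$ converges to the unique solution $z^*$. Comparison with $\mathbf Eu_1$, using $\varphi(a,r)\ge\Lambda r^2$, again bounds $\|z^*\|_*$ independently of $\sigma$.

In either problem the second estimate gives the same limit $z^*$. Since $\Gamma\succeq\Gamma_0$, the vector $\Gamma^{-1}z^*$ is bounded independently of $\sigma$. By (8),

$$\|x-x'\|_1\le2\sigma\|\Gamma^{-1}z^*\|/d_{\min}+o(1).\qquad\square$$

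### 3.2. Complete turnover under factorized uncertainty

**Theorem 2.** *Assume (A1) and (A2). For every fixed $\rho>0$ and $\sigma\in(0,b_0)$, the solutions of the factorized problem (7) satisfy*

$$\sum_{i=1}^n\min(|x_i|,|x_i'|)\to0\quad\text{in probability as }n\to\infty.$$

*Consequently $\|x-x'\|_1=\|x\|_1+\|x'\|_1-o(1)\ge2-o(1)$ in probability.*

*Remark 2.* The errors may be arbitrarily small compared with the radii. The conclusion then holds although both uncertainty sets are certain to contain the true parameters.

*Proof.* *Step 1: a limiting problem.* Let $K$ be the compact support of $(\mu_i,v_i,d_i)$. Let $\mathcal C$ be the convex cone generated by the vectors

$$w_\pm(\mu,v,d)=(\pm v,\sqrt d,\pm\mu,\pm1),\qquad(\mu,v,d)\in K.$$

These represent a unit long or short position in one asset. The cone is closed, since its generators form a compact set on which $\sqrt d$ is bounded away from zero. Every portfolio gives a point $(Vx,N(x),\mu^Tx,\mathbf 1^Tx)\in\mathcal C$. Consider

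$$\varphi^*=\min\{\varphi(a,\rho N):\ (a,N,e,1)\in\mathcal C,\ e-\gamma N\ge\alpha\}.\tag{9}$$

Since $\varphi(a,\rho N)\ge\Lambda\rho^2N^2$, the minimum is positive and is attained at some $(a^*,N^*,e^*)$. By (A2), the mean of $w_+$ satisfies the return constraint strictly.

The optimal value of (7) is at least $\varphi^*$. We claim that it converges to $\varphi^*$ almost surely. Take a nearly optimal point of (9) that satisfies the return constraint strictly, and write it as a finite nonnegative combination of generators. Almost surely, every neighborhood of each corresponding point of $K$ contains infinitely many assets. Spread each coefficient equally over $J$ nearby assets, using different assets for different generators. This preserves the budget, changes $(a,N,e)$ arbitrarily little, and gives $x^TDx=O(1/J)$. The claim follows. In particular, $\limsup\|x\|_1$ is bounded by a constant.

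*Step 2: reduced costs.* Perturbing and rescaling a strictly feasible point gives one in the relative interior of $\mathcal C$, so (9) has Lagrange multipliers. Thus there are a subgradient $(y,s)$ of the objective at $(a^*,N^*)$, and numbers $\lambda\ge0$ and $\nu$, such that

$$\ell(a,N,e,b)=y^Ta+sN-\lambda(e-\gamma N)-\nu b$$

is nonnegative on $\mathcal C$ and vanishes at the optimum. By complementary slackness, every feasible point satisfies $\ell\le\varphi(a,\rho N)-\varphi^*$.

Define the reduced cost of asset $i$ by

$$c_i=\min_\pm\ell\big(w_\pm(\mu_i,v_i,d_i)\big)=(s+\lambda\gamma)\sqrt{d_i}-|y^Tv_i-\lambda\mu_i-\nu|\ge0.$$

Define $c_i'$ in the same way from the second estimate, with the same deterministic multipliers. Step 1, applied to that estimate, gives

$$\sum_i|x_i'|\,c_i'\to0\quad\text{almost surely}.\tag{10}$$

*Step 3: $(y,\lambda)\ne0$.* Suppose that both vanish. Then $a^*$ minimizes the even, strictly convex function $\varphi(\cdot,\rho N^*)$, so $a^*=0$. The subgradient inequality at $(0,0)$ gives $sN^*\ge\varphi^*$, so $s>0$.

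The optimum is a nonnegative combination of generators on which $\ell$ vanishes. For $w_\pm$ this means $s\sqrt d=\pm\nu$. These generators therefore all have the same sign, and the budget constraint forces that sign to be $+$. Hence $a^*$ is a convex combination of loading vectors. By (A1) its first coordinate is at least $b_0-\sigma>0$, a contradiction.

*Step 4: overlap.* Condition on the true parameters and the first estimate, which fixes $x$. By Step 3, the event $0\le c_i'\le t$ confines a fixed nonzero linear function of $\xi_i'$ to two intervals of length $t$. Its conditional probability is therefore at most $Ct$. Now

$$\sum_i\min(|x_i|,|x_i'|)\le\sum_{i:\,c_i'\le t}|x_i|+\frac1t\sum_i|x_i'|\,c_i'.$$

The first term has conditional mean at most $Ct\|x\|_1$. The second tends to zero by (10). Let $n\to\infty$ and then $t\to0$. □

The proof also explains the instability. A reduced cost is small only when the error is nearly extreme in one of the directions $\pm(-\lambda,y)$. The robust portfolio therefore concentrates on assets with extreme estimation errors. This is the behavior for which Michaud [13] criticized the nominal model.

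### 3.3. The threshold in a one-factor market

We now let the errors and radii shrink as the market grows. Take $m=1$, $H=1$ and $D=I$, and omit the return constraint. The problem becomes

$$\text{minimize }\big(|v^Tx|+\rho\|x\|_1\big)^2+\|x\|^2\quad\text{subject to}\quad\mathbf 1^Tx=1.\tag{11}$$

Let $v_i=\bar v_i+\sigma\xi_i$ and $v_i'=\bar v_i+\sigma\xi_i'$. Here the $\bar v_i$ are uniform on $[1,2]$, the errors are standard normal, and all these variables are independent.

**Theorem 3.** *Let $n\to\infty$ with $\rho\to0$, $n\rho^2\to\infty$ and $\sigma^2\log n\to0$. Then, in probability, the solutions of (11) satisfy $\|x\|_1,\|x'\|_1\to3$ and*

$$\|x-x'\|_1\to\begin{cases}0&\text{if }\sigma\rho\sqrt n\to0,\\6&\text{if }\sigma\rho\sqrt n\to\infty.\end{cases}$$

*Proof.* All limits are in probability. The hypotheses give $\max_i|v_i-\bar v_i|\to0$. Let $x^+$ and $x^-$ be the positive and negative parts of $x$, and put $R=|v^Tx|+\rho\|x\|_1$.

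*The shape of the solution.* Fix a small $\delta>0$. Buy an equally weighted basket of the assets with $\bar v_i\le1+\delta$, and sell one of the assets with $\bar v_i\ge2-\delta$. Choose the amounts so that the budget is met and the estimated factor exposure is zero. This portfolio has $\ell_1$ norm $3+O(\delta)$ and squared Euclidean norm $O(1/(n\delta))=o(\rho^2)$. Letting $\delta\to0$ shows that $R\le(3+o(1))\rho$.

Hence $v^Tx\to0$ and $\|x\|_1=1+2\|x^-\|_1\le3+o(1)$. On the other hand,

$$v^Tx\ge\|x^+\|_1-2\|x^-\|_1-o(1)=1-\|x^-\|_1-o(1).$$

Together these give

$$\|x^+\|_1\to2,\qquad\|x^-\|_1\to1,\qquad R=(3+o(1))\rho.\tag{12}$$

The optimality conditions give $x_i=\operatorname{sign}(\nu-yv_i)\,(|\nu-yv_i|-R\rho)_+$ for some $\nu$ and $y$. If $y\le0$, then $x_i$ is nondecreasing in $v_i$, so $v^Tx\ge\frac1n\sum_iv_i$. This contradicts $v^Tx\to0$. Thus $y>0$ and, for some thresholds $A<B$,

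$$x_i=y(A-v_i)_+-y(v_i-B)_+,\qquad y(B-A)=2R\rho.$$

Both parts of $x$ are nonzero, so $1-o(1)\le A<B\le2+o(1)$. Therefore $y\ge(6-o(1))\rho^2$ and $ny\to\infty$. Now (12) forces $A\to1$ and $B\to2$, and so $y=(6+o(1))\rho^2$.

Put $w=1/(\rho\sqrt n)$. Then $w\to0$ and $nw\to\infty$.

*The case $\sigma/w\to0$.* Define

$$u_i(t)=6\rho^2(1+tw-v_i)_+,\qquad\bar u_i(t)=6\rho^2(1+tw-\bar v_i)_+.$$

For fixed $t>0$ and large $n$, $\|\bar u(t)\|_1$ has mean $3t^2$ and variance $O(1/(nw))$. The $i$-th entries of $u(t)$ and $\bar u(t)$ differ by at most $6\rho^2\sigma|\xi_i|$, and they differ only if $\bar v_i\le1+tw+\sigma|\xi_i|$. Hence

$$\mathbf E\|u(t)-\bar u(t)\|_1\le6\sigma(tw+\sigma)/w^2\to0.$$

With $t^*=\sqrt{2/3}$, we get $\|u(t^*)\|_1\to2$. With $t_n=(A-1)/w$, we have $x^+=(1+o(1))u(t_n)$, so $\|u(t_n)\|_1\to2$ as well. Every entry of $u(t)$ is nondecreasing in $t$, so $\|u(t_n)-u(t^*)\|_1\to0$. Therefore $\|x^+-\bar u(t^*)\|_1\to0$.

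The vector $\bar u(t^*)$ does not involve the errors, so it also approximates $x'^+$. The same argument at the endpoint $2$, with $t^*=\sqrt{1/3}$, handles the negative parts.

*The case $\sigma/w\to\infty$.* Fix $t>0$. The number of assets with $\bar v_i\le1+\sigma$ and $\xi_i\le-t-2$ is of order $n\sigma$, which tends to infinity. If $A\ge1-t\sigma$, each of them has $x_i\ge y\sigma$. Then $\|x^+\|_1$ is at least of order $n\rho^2\sigma^2\to\infty$, contrary to (12).

So, with probability tending to one, $A<1-t\sigma$, and every long position has $\xi_i<-t$. Likewise every short position has $\xi_i>t$. The same holds for $x'$ and $\xi'$. Hence

$$\sum_i\min(|x_i|,|x_i'|)\le\sum_{i:\,|\xi_i'|>t}|x_i|.$$

Given $x$, the right side has mean $\mathbf P(|\xi_1'|>t)\,\|x\|_1$. Letting $t\to\infty$ shows that the overlap tends to zero. By (12), $\|x-x'\|_1\to6$. □

*Remark 3.* With $T$ observations and a fixed confidence level for each asset, both $\sigma$ and $\rho$ are of order $T^{-1/2}$. In the range $n\gg T\gg\log n$, the transition therefore occurs at $n\asymp T^2$. By (8), the two Markowitz portfolios approach each other in $\ell_1$ on both sides of it.

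## 4. Conclusion

Factorized uncertainty sets can increase the sensitivity of the optimal decision. In a fixed dimension, the hard case of the inner trust-region problem can lower the pointwise exponent from $1$ to $2^k/(2^{k+1}-1)$. Under the hypotheses of Theorem 1 it can lower it no further. In the large random markets of Section 3, a separate ball for each asset drives the portfolio toward extreme estimation errors. Enlarging the set to a pooled ellipsoid restores stability.

These results concern the decision, and leave the worst-case guarantees of [6, 7] intact. Our portfolio comparisons allow short sales, as in [6], and hold $H$, $D$ and the radii fixed between the two estimates. They do not cover long-only problems, where the nominal portfolio itself is supported on low-beta assets [4]. We have also not determined the pointwise exponents for the norm-constrained sets of [6].
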